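# Binary Classification Under $\ell_0$ Attacks for Stationary Noise: Where the Square-Root Law Ends

Claude

*Autonomous unpublished manuscript*

## Abstract

Delgosha, Hassani and Pedarsani showed that if a binary label is observed through $d$ samples with i.i.d. additive noise, then the critical budget of an $\ell_0$ adversary is $d^{1/2+o(1)}$. We determine how far this law extends when the noise is passed through a fixed linear filter. The answer depends on the zeros of the frequency response. If there are finitely many and the flattest behaves like $\exp(-|t|^{-a})$ with $a\ne1$, then the critical budget is
$$\max\{d^{1/2},\,d^{a/(1+a)}\},$$
with no logarithmic gap. A budget of smaller order is asymptotically harmless, and a budget of larger order drives the optimal error to $1/2$. For $a=1$ our bounds differ by a factor $(\log d)^{3/2}$. Thus every exponent in $[1/2,1)$ occurs for a fixed stationary noise whose correlations decay faster than any power, with the same limiting standard error as in the i.i.d. case. The lower bound uses an attack built on random Cantor sets, and we show that attacks without clustering fail.

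## 1 Introduction

Small, deliberately chosen changes to an input can make an accurate classifier fail [3]. In an $\ell_0$ attack, the adversary overwrites at most $k$ coordinates with arbitrary values. A basic question is how large a budget $k$ the best classifier can withstand.

Delgosha, Hassani and Pedarsani [1] studied this question for $x_i=yc/\sqrt d+z_i$, $1\le i\le d$, where $y=\pm1$ is the label and the $z_i$ are i.i.d. with a general smooth density. They showed that a truncated sum of log-likelihood ratios neutralizes the budget $d^{1/2-\epsilon}$. They also showed that with budget $d^{1/2+\epsilon}$, an attack that treats the coordinates independently erases the label. For independent samples the problem is close to robust testing, where clipped likelihood ratios go back to Huber [4] and contamination at rate $d^{-1/2}$ was analyzed by Rieder [5]. See [6] for recent sample complexity results. Correlated Gaussian noise is considered in [2], where the upper and lower bounds are shown to meet for diagonal covariances.

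Correlation can help the classifier, because an overwritten sample may be inconsistent with its neighbors. Signals with a gap in their spectrum can be cleaned of sparse errors [7, 8]. Even a single zero of the spectral density can make a missing sample recoverable, by Kolmogorov's interpolation theorem, and a zero of infinite order makes every finite block recoverable. See [9] for the modern theory of this rigidity. These interpolation results use known error locations and infinitely many observations, so they do not determine the critical budget.

Our goal is to find the critical budget when the noise of [1] is convolved with a fixed filter. Suppose that the frequency response has finitely many zeros, the flattest of which behaves like $\exp(-|t|^{-a})$, and put $\gamma=a/(1+a)$. Our contributions are the following.

- **Achievability.** We construct a classifier that attains the optimal standard error against every budget $o(\sqrt d+d^{\gamma})$. It does not recover the clean data. Instead, we show that two plausible explanations of the same input nearly agree outside a set too thin to influence the decision. The tools are an interpolation argument of Turán type (see [10]) and a dyadic form of Cartan's covering lemma [11].

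- **Converse.** We construct a matching attack, which uses the label but never looks at the data. It places spikes on a random Cantor set and hides them with small corrections on coarser and coarser grids. Nearby spikes share the locations of their corrections, which keeps the budget low. We prove that the attack is undetectable by the second moment method with exponential intersection tails, as used in [12, 13, 14, 15].

- **The limits of the square-root law.** The law holds for $a<1$, which covers i.i.d. noise and the ARMA noises in our model, and it fails by a power of $d$ for $a>1$. The coordinatewise attack stops working earlier. For every $a>0$, an adversary whose changes are evenly spread is harmless, even if it changes $d/\operatorname{polylog}(d)$ samples.

We use the following notation. Let $[d]=\{1,\dots,d\}$, and let $\bar\Phi$ be the standard normal tail function. For $\omega\in\mathbb T=\mathbb R/2\pi\mathbb Z$, $|\omega|$ is the distance to $0$. For a sequence $v$, we write $\hat v(\omega)=\sum_n v_ne^{-\mathrm i\omega n}$ and $|v|=(|v_n|)_n$. A dyadic interval is a set $\mathbb Z\cap(j2^\ell,(j+1)2^\ell]$ with $\ell\ge0$. The total variation distance between the laws of two random elements is $d_{\rm TV}$. The letter $C$ denotes constants that do not depend on $d$.

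## 2 Problem Formulation

Let $(w_n)_{n\in\mathbb Z}$ be i.i.d. with density $q$. Let $h\in\ell^1(\mathbb Z)$ be a real filter whose frequency response $H=\hat h$ satisfies $H(0)=1$. Both $q$ and $h$ are known and do not depend on $d$. The label $y$ is uniform on $\{\pm1\}$ and independent of $w$, and the data are
$$x_i=y\mu_d+z_i\quad(i\in[d]),\qquad z=h*w,\qquad \mu_d=c/\sqrt d,$$
with $c>0$ fixed. The identity filter gives the model of [1].

Let $\mathcal B_0(x,k)$ be the set of vectors that differ from $x$ in at most $k$ coordinates. The optimal robust error is
$$\mathcal L^*_d(k)=\inf_{\mathcal C}\ \mathbb P\big(\exists\,x'\in\mathcal B_0(x,k):\ \mathcal C(x')\ne y\big),$$
where the infimum is over Borel classifiers $\mathcal C:\mathbb R^d\to\{\pm1\}$ and probability measures are completed. The optimal standard error is $\mathcal L_d^*(0)$. A constant classifier shows that $\mathcal L^*_d(k)\le1/2$.

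## 3 Main Results

The first assumption takes the place of the regularity conditions in [1]. The other two involve an exponent $a>0$. Examples are given in Section 3.4.

**Assumption 1.** The density $q$ is positive and continuously differentiable, with mean zero and finite fourth moment. For some $\zeta>0$,
$$\mathbb E\sup_{|t|\le\zeta}\big(q'(w_0+t)/q(w_0)\big)^2<\infty .$$

In particular, the Fisher information $\mathcal I_q=\int (q')^2/q$ is finite.

**Assumption 2.** We have $\sum_n n^2|h_n|<\infty$. There are $B>0$ and a finite nonempty set $\Omega=-\Omega\subset\mathbb T\setminus\{0\}$ such that, with $\Delta(\omega)=\operatorname{dist}(\omega,\Omega)$,
$$|H(\omega)|\ge\exp\big(-B\Delta(\omega)^{-a}\big)\qquad(\omega\notin\Omega).$$

**Assumption 3.** There are $\omega_0\in\Omega$ and $b>0$ such that $|H(\omega_0+t)|\le\exp(-b|t|^{-a})$ for all small $t\neq0$.

Throughout, $\rho$ is the least distance between distinct points of $\Omega\cup\{0\}$, and
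$$\gamma=\frac a{1+a},\qquad 
k^*_d=\begin{cases}\sqrt d,&a<1,\\ \sqrt d\,(\log d)^{3/2},&a=1,\\ d^{\gamma},&a>1.\end{cases}$$

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. If $a>1$, suppose also that Assumption 3 holds.*

1. *If $k_d=o(d^{\max\{1/2,\gamma\}})$, then $\mathcal L_d^*(k_d)-\mathcal L^*_d(0)\to0$.*
2. *If $k_d/k_d^*\to\infty$, then $\mathcal L^*_d(k_d)\to1/2$.*

Appendix D deduces this from the results of the next three subsections.

**Remark 1.** Under Assumptions 2 and 3, $\log|H|$ is integrable exactly when $a<1$. This is Szegő's condition that the noise cannot be linearly predicted from its past without error. Kolmogorov's condition for perfect interpolation, $\int|H|^{-2}=\infty$, holds for every $a>0$ (see [9] for both). Within our class, the square-root law therefore ends at the boundary for prediction, well beyond the boundary for interpolation.

### 3.1 Asymptotic Standard Error

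Without an adversary, the filter has no asymptotic effect. The proof is in Appendix A.

**Theorem 2.** *Under Assumptions 1 and 2, $\mathcal L^*_d(0)\to\bar\Phi(c\sqrt{\mathcal I_q})$.*

### 3.2 Achievability: Upper Bound on the Optimal Robust Error

Let $f$ be a filter supported on $[-n_0,n_0]$, and let $\psi\in C_c^\infty(\mathbb R)$. They will approximate the inverse of $h$ and the score $-q'/q$, respectively. For $J\subset\mathbb Z$, define
$$S_J(x)=\frac1{\sqrt d}\sum_{i\in J,\ n_0<i\le d-n_0}\Big(\psi\big((f*x)_i\big)-\mathbb E\,\psi\big((f*z)_0\big)\Big),\qquad S=S_{\mathbb Z}.$$
The sign of $S$ withstands $o(\sqrt d)$ changes. To go further, we choose a closed set $G\subset\mathbb R^d$ of plausible clean inputs and put
$$\mathcal C(x')=\begin{cases}+1&\text{if } S(\tilde x)\ge0\text{ for some }\tilde x\in G\cap\mathcal B_0(x',k),\\-1&\text{otherwise.}\end{cases}\tag{1}$$
The region $\{\mathcal C=+1\}$ is $\sigma$-compact, hence Borel. We do not claim that (1) can be computed efficiently.

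Call an adversary *spread out* if it changes at most $(\log d)^2$ of any $2\lceil(\log d)^{3/\gamma}\rceil+1$ consecutive samples, with no other restriction.

**Theorem 3.** *Under Assumptions 1 and 2, we have $\limsup_d\mathcal L_d^*(k_d)\le\bar\Phi(c\sqrt{\mathcal I_q})$ in each of the following cases:*

1. *$k_d=o(\sqrt d)$;*
2. *Assumption 3 holds and $k_d=o(d^\gamma)$.*

*Under Assumptions 1–3, the same bound holds for the optimal error against a spread-out adversary.*

An attack that selects coordinates independently at rate $d^{-\epsilon}$ is spread out with probability tending to one. Hence a converse of the type used in [1] cannot prove Theorem 1, even for $a<1$.

### 3.3 Converse: Lower Bound on the Optimal Robust Error

The adversary subtracts a sparse random vector, after which the data look like pure noise under both labels.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold, and let $\epsilon>0$. There is $C_\epsilon$ such that for all large $d$ there is a random vector $\mathbf e\in\mathbb R^d$, independent of $(x,y)$, with*
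$$\mathbb E\|\mathbf e\|_0\le C_\epsilon k_d^*\qquad\text{and}\qquad d_{\rm TV}\big(x-y\mathbf e,\ (z_i)_{i\in[d]}\big)\le\epsilon\ \text{ given either value of } y.$$
*Consequently, $\mathcal L^*_d(k)\ge\frac12-\epsilon-C_\epsilon k_d^*/k$.*

The exponent can be read off as follows. Our corrections hide any number of spikes in a window of length $L$ using about $L^\gamma$ locations at that scale. The total shift to be hidden is of order $\sqrt d$, and one window can absorb about $\sqrt L$, so about $\sqrt{d/L}$ windows are used. Scale $L$ thus costs $\sqrt d\,L^{\gamma-1/2}$. The finest scale dominates if $\gamma<1/2$, and the coarsest dominates if $\gamma>1/2$. The proof is in Appendix C.

### 3.4 Examples of Densities and Filters

**Theorem 5.**

1. *Assumption 1 holds for every zero-mean density proportional to $e^{P}$, where $P$ is a polynomial of positive even degree with negative leading coefficient. This is the family considered in [1].*
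2. *If $h$ decays exponentially, then Assumption 2 holds for every $a>0$.*
3. *For every $a>0$, the function $H(\omega)=\exp\big(1-|\cos(\omega/2)|^{-a}\big)$ is the response of a real filter that decays faster than any power and satisfies Assumptions 2 and 3.*

For instance, smoothing i.i.d. Gaussian noise by $H(\omega)=\exp(-\tan^2(\omega/2))$ leaves the limiting standard error unchanged and raises the critical budget from $d^{1/2}$ to $d^{2/3}$.

## 4 Conclusion

For the filtered noises considered here, the square-root law survives zeros of the form $\exp(-|t|^{-a})$ with $a<1$. For $a>1$ it is replaced by $d^{a/(1+a)}$. In both ranges we found the exact order of the critical budget. We have not closed the factor $(\log d)^{3/2}$ at $a=1$. The limiting error at budgets of exactly the critical order, and the existence of an efficient classifier for $a>1$, also remain open.

## Appendix A: Proof of Theorem 2

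Write $Tu=(h*u)|_{[d]}$, so that $x=y\mu_d\mathbf 1+Tw$. We use two lemmas, which are proved at the end of this section and used again in the converse.

**Lemma 1.** *There is $C_1$ such that, for large $d$, every $r\in\mathbb R^d$ equals $Tu$ for some $u\in\ell^2(\mathbb Z)$ with $\|u\|_2\le e^{C_1d^\gamma}\|r\|_2$.*

**Lemma 2.** *For each $\epsilon\in(0,1)$ there is $\zeta_\epsilon>0$ with the following property. Let $V\in\ell^2(\mathbb Z)$ be random, finitely valued and independent of $w$, with $\|V\|_\infty\le\zeta_\epsilon$. Let $V'$ be an independent copy. Then*
$$1+4\,d_{\rm TV}(w+V,w)^2\le\mathbb E\exp\big(\mathcal I_q\langle V,V'\rangle+\epsilon\langle|V|,|V'|\rangle\big).$$
*In particular, $d_{\rm TV}(w+v,w)\to0$ for deterministic $v$ with $\|v\|_2\to0$.*

**Proof of Theorem 2.** The upper bound is Theorem 3 with $k_d=0$, whose proof does not use this appendix.

For the lower bound, let $M=\lceil d^{(1+\gamma)/2}\rceil$ and let $v^0$ be the indicator of $[1-M,d+M]$. Define $v$ and $u^1$ by
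$$\hat v(\omega)=\hat v^0(\omega)\cos^{2M}(\omega/2),\qquad \hat u^1=\mathbb 1_{\{|\omega|\le\rho/2\}}\,\hat v/H .$$
Since $\cos^{2M}(\omega/2)$ is the transform of a probability distribution on $[-M,M]$, we have $v=1$ on $[d]$.

The function $|\hat v^0|^2/(d+2M)$ is a Fejér kernel and $H(0)=1$, so $\|u^1\|_2^2\le(1+o(1))d$. Also $\|u^1\|_\infty\le C\int|\hat v^0|=O(\log d)$, and
$$\|\mathbf 1-Tu^1\|_2\le\sqrt{d+2M}\,\cos^{2M}(\rho/4).$$
As $M/d^\gamma\to\infty$, Lemma 1 gives $u$ with $Tu=\mathbf 1$ and $\|u-u^1\|_2\to0$. Thus $x=T(w+y\mu_du)$. By translation, $\mathcal L_d^*(0)$ is at least the Bayes error for distinguishing $w+2\mu_du$ from $w$.

We now use local asymptotic normality for a signal in i.i.d. noise of finite Fisher information [17, Chapter II]. It states that if finitely supported shifts $s^{(d)}$ satisfy $\|s^{(d)}\|_\infty\to0$ and $\mathcal I_q\|s^{(d)}\|_2^2\to\sigma^2$, then the log-likelihood ratio of $w+s^{(d)}$ to $w$, evaluated at $w$, converges in law to $\mathcal N(-\sigma^2/2,\sigma^2)$. The Bayes error then tends to $\bar\Phi(\sigma/2)$. Lemma 2 extends this conclusion to shifts in $\ell^2$.

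For $s^{(d)}=2\mu_du$, every subsequential limit satisfies $\sigma\le2c\sqrt{\mathcal I_q}$. This gives the lower bound. ∎

**Proof of Lemma 1.** It suffices to show that $E:=\|T^*v\|_2^2\ge e^{-Cd^\gamma}\|v\|_2^2$ for all $v\in\mathbb R^d$. We have $E=\frac1{2\pi}\int|\hat v|^2|H|^2$.

Put $\delta=d^{-1/(1+a)}$, so that $d\delta=\delta^{-a}=d^\gamma$. By Assumption 2 and Markov's inequality, $|\hat v|^2\le2\pi\delta^{-1}e^{2Bd^\gamma}E$ outside a set of measure $(2|\Omega|+1)\delta$.

The trigonometric Remez inequality [16, Section 5.1] says that a real trigonometric polynomial of degree at most $d$, bounded in modulus by $1$ outside a set of measure $s\le\pi/2$, is everywhere bounded by $e^{Cds}$, with $C$ absolute. Applied to $|\hat v|^2$, it gives $\|v\|_2^2\le\|\hat v\|_\infty^2\le e^{Cd^\gamma}E$. ∎

**Proof of Lemma 2.** Let $\ell_t(\cdot)=q(\cdot-t)/q(\cdot)$. By Assumption 1 and dominated convergence, $(\ell_t-1)/t\to-q'/q$ in $L^2(q)$ as $t\to0$. Hence, for small $s$ and $t$,
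$$\mathbb E\,\ell_s(w_0)\ell_t(w_0)\le1+\mathcal I_qst+\epsilon|st|\le\exp(\mathcal I_qst+\epsilon|st|).$$
For each value $v$ of $V$, the products $\prod_{|n|\le N}\ell_{v_n}(w_n)$ therefore form an $L^2$-bounded martingale. Its limit $R_v$ is the likelihood ratio of $w+v$ to $w$, and
$$\mathbb ER_vR_{v'}\le\exp\big(\mathcal I_q\langle v,v'\rangle+\epsilon\langle|v|,|v'|\rangle\big).$$
The likelihood ratio $R$ of $w+V$ is the average of the $R_v$, and $4d_{\rm TV}^2=(\mathbb E|R-1|)^2\le\mathbb ER^2-1$. ∎

## Appendix B: Proof of Theorem 3

The first lemma says that $S$ is nearly optimal and that short intervals contribute little to it. The second compares two plausible inputs at one coordinate. Both are proved after the theorem.

**Lemma 3.** *For every $\epsilon>0$ there are $f$, $\psi$ and $\tau,\Lambda>0$ such that*
$$\limsup_d\mathbb P\big(yS(x)\le\tau\big)\le\bar\Phi(c\sqrt{\mathcal I_q})+\epsilon,\tag{2}$$
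*and, with probability at least $1-\epsilon$,*
$$|S_J(x)|\le\Lambda(|J|/d)^{1/5}\quad\text{for all dyadic }J\text{ with }|J|\le d.\tag{3}$$

**Lemma 4.** *Under Assumptions 1–3, there is $\kappa\in(0,1)$ with the following property. If integers $L=L(d)\le d$ satisfy $L^\gamma/\log d\to\infty$, then there are closed sets $G_L\subset\mathbb R^d$ with $\mathbb P(x\in G_L)\to1$ for which the following holds. Let $v$ be the difference of two points of $G_L$, let $L<t\le d-L$, and put $K_t=\{n:0<|n|\le L,\ v_{t+n}\ne0\}$. If $|K_t|\le L^\gamma$, then*
$$|v_t|\le6L\,e^{-\kappa L^\gamma}\prod_{n\in K_t}\frac L{|n|}.\tag{4}$$

**Proof of Theorem 3.** Fix $\epsilon$ and apply Lemma 3. It suffices to find a closed set $G$, with $\liminf_d\mathbb P(x\in G)\ge1-\epsilon$, such that for large $d$
$$|S(x)-S(\tilde x)|<\tau\quad\text{whenever }x,\tilde x\in G\text{ can be perturbed to the same input.}\tag{5}$$
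Indeed, suppose that $x\in G$ and $yS(x)>\tau$. If $y=1$, then $x$ itself makes (1) output $+1$. If $y=-1$, then (5) gives $S(\tilde x)<0$ for every candidate $\tilde x$. The robust error is therefore at most $\bar\Phi(c\sqrt{\mathcal I_q})+2\epsilon+o(1)$, and $\epsilon$ is arbitrary.

*Case 1.* Take $G=\mathbb R^d$. Changing one coordinate changes $S$ by $O(d^{-1/2})$, so (5) holds.

*Case 2.* Choose $\eta\in(0,1/4)$ with $6\Lambda\eta^{1/5}<\tau$. Let $L$ be the largest power of two not exceeding $\eta d$, and put $M=\kappa L^\gamma/48$. Let $G$ consist of the points of $G_L$ that satisfy (3). For $x,\tilde x$ as in (5), the support $K$ of $v=x-\tilde x$ has at most $2k_d$ elements.

Call a dyadic interval $J$ *heavy* if $|J|\le L$ and $|K\cap J|>M(|J|/L)^{1/5}$. The maximal heavy intervals are disjoint, so the sum of $(|J|/L)^{1/5}$ over them is at most $2k_d/M$.

Take these intervals and their left and right neighbors of equal length. Add at most three dyadic intervals of length $L$ covering $[1,L]\cup(d-L,d]$. Let $\mathcal E$ consist of the maximal members of this family. They are disjoint, and
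$$\sum_{J\in\mathcal E}(|J|/L)^{1/5}\le3+6k_d/M=3+o(1).\tag{6}$$
In particular, $|\mathcal E|=O(d^{1/5})$.

Let $t\in[d]\setminus\bigcup\mathcal E$ and $2^\ell\le L$. The interval $[t-2^\ell,t+2^\ell]$ meets three dyadic intervals of length $2^\ell$. None of them is heavy, since otherwise $t$ would lie in a maximal heavy interval or one of its neighbors. Hence $|K_t|\le3M\le L^\gamma$, and
$$\sum_{n\in K_t}\log_2\frac L{|n|}\le\sum_{\ell=0}^{\log_2L}\big|K_t\cap[-2^\ell,2^\ell]\big|\le\frac{3M}{1-2^{-1/5}}\le\frac{\kappa L^\gamma}2 .$$
By (4), $|v_t|\le6Le^{-\kappa L^\gamma/2}$.

Now split the terms of $S(x)-S(\tilde x)$ into three groups.

- Indices in $\bigcup\mathcal E$ contribute at most $2\Lambda\eta^{1/5}(3+o(1))$, by (3) and (6).
- Other indices within distance $n_0$ of $\bigcup\mathcal E$ contribute $O(d^{1/5-1/2})$, since $\psi$ is bounded.
- The remaining indices contribute $O(d^{3/2}e^{-\kappa L^\gamma/2})$, since $\psi$ is Lipschitz.

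This proves (5).

*Spread-out adversary.* In (1), replace the $\ell_0$ ball by the set of spread-out perturbations. Take $L=\lceil(\log d)^{3/\gamma}\rceil$ and $G=G_L$. Then $|K_t|\le2(\log d)^2$, so the product in (4) is $e^{o(L^\gamma)}$. Thus $|v_t|\le d^{-1}$ for $L<t\le d-L$ and large $d$. It follows that $|S(x)-S(\tilde x)|=O(L/\sqrt d)$, which gives (5). ∎

**Proof of Lemma 3.** We use a standard moment inequality (cf. [18]). Let $\xi_i=F((w_{i+n})_{n\in\mathbb Z})\in L^p$ with $p\in\{2,4\}$, and let $\xi_0^{(j)}$ be $\xi_0$ with $w_j$ resampled. For every interval $J$,
$$\Big\|\sum_{i\in J}(\xi_i-\mathbb E\xi_i)\Big\|_{L^p}\le C|J|^{1/2}\sum_j\|\xi_0-\xi_0^{(j)}\|_{L^p}.\tag{7}$$
To see this, let $P_l=\mathbb E[\,\cdot\mid w_n,n\le l]-\mathbb E[\,\cdot\mid w_n,n<l]$ and write $\xi_i-\mathbb E\xi_i=\sum_jP_{i+j}\xi_i$. For fixed $j$, the terms are martingale differences in $i$, of norm at most $\|\xi_0-\xi_0^{(j)}\|_{L^p}$. Burkholder's inequality gives (7).

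*Choice of $\psi$.* Put $\beta=\mathbb E\psi'(w_0)=-\int\psi q'$ and $\sigma^2=\operatorname{Var}\psi(w_0)$. By taking $\psi$ close to $-q'/q$ in $L^2(q)$, we make $\beta/\sigma$ as close to $\sqrt{\mathcal I_q}$ as we wish. The constants below may depend on $\psi$.

*Choice of $f$.* Let $\chi$ be smooth, even, supported in $[-1,1]$ and equal to $1$ near $0$. For small $\delta$, put $\chi_\delta(\omega)=\sum_{\omega'\in\Omega}\chi((\omega-\omega')/\delta)$. Its Fourier coefficients are $O(\delta(1+\delta|n|)^{-2})$, so they have $\ell^1$ norm $O(1)$ and $\ell^2$ norm $O(\sqrt\delta)$.

The function $(1-\chi_\delta)/H$ is $C^2$ and equals $1$ at $0$. Truncate its absolutely convergent Fourier series far out, and normalize the coefficients to have sum $1$. For any $\theta\in(0,1)$, this produces a real, finitely supported $f$ such that $r=f*h-\mathbb 1_{\{0\}}$ satisfies
$$\hat r(0)=0,\qquad\|r\|_1\le C,\qquad\|r\|_2\le\theta,$$
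with $C$ independent of $\theta$.

*Proof of (2).* Let $\varrho=r*w$. Then $(f*x)_i=y\mu_d+w_i+\varrho_i$ and $\|\varrho_0\|_{L^4}\le C\theta$. Write
$$\psi(w_i+\varrho_i)=\psi(w_i)+\beta\varrho_i+(\psi'(w_i)-\beta)\varrho_i+R_i,$$
and sum over $n_0<i\le d-n_0$.

- The second sum has variance $o(d)$, since $\hat r$ is continuous and vanishes at $0$.
- The third sum is $\sum_{i,j}r_{i-j}(\psi'(w_i)-\beta)w_j$. Off-diagonal terms with different sets $\{i,j\}$ are orthogonal, and the diagonal terms are independent. Its variance is therefore at most $Cd\theta^2$.
- For the fourth sum, Taylor's theorem gives $\|R_0\|_{L^2}\le C\theta^2$, and $\|R_0-R_0^{(j)}\|_{L^2}\le C\theta|r_{-j}|$ for $j\ne0$. By (7), its variance is at most $Cd\theta^2$.

Adding $y\mu_d$ to the arguments of $\psi$ changes the normalized sum by $ycd^{-1}\sum_i\psi'(w_i+\varrho_i)+O(d^{-1/2})$. In $L^2$, this is within $C\theta+o(1)$ of $yc\beta$. Altogether,
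$$\Big\|S(x)-yc\beta-d^{-1/2}\sum_{i\in[d]}\big(\psi(w_i)-\mathbb E\psi(w_i)\big)\Big\|_{L^2}\le C\theta+o(1).$$
By the central limit theorem and Chebyshev's inequality, the left side of (2) is at most $\bar\Phi((c\beta-2\tau)/\sigma)+C\theta^2/\tau^2$. Choosing first $\psi$, then $\tau$, then $\theta$ gives (2).

*Proof of (3).* Since $\psi$ is Lipschitz and $f*h\in\ell^1$, (7) gives $\|S_J(x)\|_{L^4}\le C(|J|/d)^{1/2}$ for $|J|\le d$. At most $2d/2^\ell$ dyadic intervals of length $2^\ell\le d$ meet $[d]$. So (3) fails with probability at most
$$C\Lambda^{-4}\sum_{2^\ell\le d}(2^\ell/d)^{1/5}\le C\Lambda^{-4}.$$
It remains to take $\Lambda$ large. ∎

**Proof of Lemma 4.** Let $N=\lceil L^\gamma\rceil$. Let $W$ be the probability mass function of a sum of $N$ independent uniform variables on $\{-\lfloor L/N\rfloor,\dots,\lfloor L/N\rfloor\}$. It is symmetric, unimodal and supported in $[-L,L]$, so $W(0)\ge1/(3L)$. Moreover,
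$$|\hat W(\omega)|\le\Big(\frac{\pi N}{L|\omega|}\Big)^N\le e^{-N}\qquad\text{for }|\omega|\ge\delta:=e\pi N/L .$$

For $|j|\le N$ and $L<t\le d-L$, put $\omega_j=\omega_0+\pi j/(2L)$ and
$$F_{t,j}(x)=\sum_nW(n)e^{-\mathrm i\omega_jn}x_{t+n}.$$
Then
$$\mathbb E|F_{t,j}(x)|^2=\mu_d^2|\hat W(\omega_j)|^2+\frac{\mathbb Ew_0^2}{2\pi}\int|\hat W(\omega_j-\omega)|^2|H(\omega)|^2\,d\omega .$$
For large $L$ we have $|\omega_j|\ge\delta$. Each $\omega$ satisfies $|\omega-\omega_j|\ge\delta$ or $|\omega-\omega_0|\le2\delta$, and $\delta^{-a}$ is of order $L^\gamma$. By Assumption 3, $\mathbb E|F_{t,j}(x)|^2\le Ce^{-4\kappa L^\gamma}$ for some $\kappa\in(0,1)$.

Let $G_L$ be the set on which $|F_{t,j}|\le e^{-\kappa L^\gamma}$ for all $t$ and $j$. A union bound gives $\mathbb P(x\notin G_L)\le Cd^2e^{-2\kappa L^\gamma}\to0$.

Given $v$ and $t$, consider
$$P(n)=\prod_{n'\in K_t}\frac{\sin(\pi(n'-n)/(2L))}{\sin(\pi n'/(2L))}=\sum_{|j|\le N}p_je^{-\mathrm i\pi jn/(2L)} .$$
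Expanding the sines shows that $\sum_j|p_j|\le\prod_{n'\in K_t}L/|n'|$. Since $P(0)=1$ and $P$ vanishes on $K_t$, we have $\sum_jp_jF_{t,j}(v)=W(0)v_t$. Together with $|F_{t,j}(v)|\le2e^{-\kappa L^\gamma}$, this gives (4). ∎

## Appendix C: Proof of Theorem 4

The attack is assembled from corrected spikes and a random set of locations. The two lemmas describing them are proved at the end of this section.

**Lemma 5.** *There are constants $c_0>0$ and $C_2\ge1$, integers $M_j\ge2^j$ $(j\ge0)$, and real sequences $u_s$ and $g_s=h*u_s$ $(s\in\mathbb Z)$ such that, with $L_j=C_22^{(1+a)j}$:*

1. *$g_s$ is supported on $\bigcup_{j\ge0}\big(M_j\mathbb Z\cap[s-L_j,s+L_j]\big)$;*
2. *$|g_s(n)|\le Ce^{-c_0|n-s|^\gamma}$ and $|u_s(n)|\le C(1+|n-s|)^{-2}$ for all $s,n$;*
3. *$\sum_sg_s(n)=1$ for all $n$.*

The grids $M_j\mathbb Z$ do not depend on $s$. This is what allows nearby spikes to share their corrections.

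For the next lemma, let $Q$ be an interval of $2^D$ integers with $D\ge1$. Repeated halving divides $Q$ into *blocks* of length $2^\ell$, for $0\le\ell\le D$.

**Lemma 6.** *For every $m\ge1$ there is a random set $A\subset Q$, containing each point with the same probability $p\ge\min\{1,(m2^{-D})^{1/2}\}$, with the following properties. The constants $C$ and $\theta_0>0$ depend only on $a$.*

1. *If $N_\ell$ is the number of blocks of length $2^\ell$ that meet $A$, then $\sum_{\ell=0}^D2^{\gamma\ell}\,\mathbb EN_\ell\le C\sqrt m\,k^*_{2^D}$.*
2. *If $\nu=\mathbb 1_A/p$ and $\nu'$ is an independent copy, then $\mathbb E\exp\big(\theta_02^{-D}\sum_s\nu_s\nu'_{s+n}\big)\le2$ for every $n\in\mathbb Z$.*

**Proof of Theorem 4.**

*The attack.* Fix an integer $R$ with $c_0R^\gamma>2C_1$. Let $Q\supset[1-Rd,d+Rd]$ have length $2^D\le2(2R+1)d$. By parts 2 and 3 of Lemma 5,
$$\Big|1-\sum_{s\in Q}g_s(n)\Big|\le Ce^{-c_0(Rd)^\gamma/2}\qquad(n\in[d]).$$
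Lemma 1 then gives $u^0$ with $\|u^0\|_2\to0$ and $\mathbf 1=T\big(u^0+\sum_{s\in Q}u_s\big)$.

Fix a large integer $m$. The constants $C$ below do not depend on it. Take independent copies $\nu^1,\dots,\nu^m$ of the sequence in Lemma 6, independent of $(w,y)$, and set
$$\mathbf e=\frac{\mu_d}m\sum_{i=1}^m\sum_{s\in Q}\nu^i_s\,g_s\big|_{[d]},\qquad V^i=\mu_d\sum_{s\in Q}(\nu_s^i-1)u_s,\qquad V=\frac1m\sum_{i=1}^mV^i .$$
Then $\mathbb EV^i=0$, and
$$x-y\mathbf e=T\big(w+y\mu_du^0-yV\big).\tag{8}$$

*The budget.* Consider one copy $A$. If $L_j\le2^D$, put $\ell=\lceil\log_2L_j\rceil$. The points within distance $L_j$ of $A$ lie in $N_\ell$ intervals of length $3\cdot2^\ell$. Each of these contains at most $3\cdot2^{\ell-j}+1\le C2^{\gamma\ell}$ multiples of $M_j$. Different values of $j$ give different values of $\ell$.

The grids with $L_j>2^D$ together have at most $\sum_{j:L_j>2^D}d2^{-j}\le Cd^\gamma$ points in $[d]$. By part 1 of each of Lemmas 5 and 6,
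$$\mathbb E\|\mathbf e\|_0\le Cm^{3/2}k_d^*.\tag{9}$$

*Undetectability.* Fix $\epsilon'\in(0,1)$. We have $\|V\|_\infty\le C\mu_d/p\le C(m^{-1/2}+d^{-1/2})$. So Lemma 2 applies with $\epsilon'$ once $m$ and $d$ are large.

Let primes on random variables denote an independent copy of the construction, and put $Y=\langle|V^1|,|V'^1|\rangle$. By part 2 of Lemma 5, there is a fixed summable sequence $\Gamma\ge0$ such that
$$Y\le\mu_d^2\sum_n\Gamma_n\sum_s(\nu^1+\mathbb 1_Q)_s\,(\nu'^1+\mathbb 1_Q)_{s+n}.$$
Here $\mu_d^2\le C2^{-D}$ and $\mathbb 1_Q=\mathbb E\nu^1$. Thus $Y/C$ is bounded by a convex combination of the variables $2^{-D}\sum_s\nu^1_s\nu'^1_{s+n}$ and their conditional expectations. Jensen's inequality and part 2 of Lemma 6 give $\mathbb Ee^{Y/C}\le2$, for a larger $C$.

Define
$$X_{i,j}=\mathcal I_q\langle V^i,V'^j\rangle+\epsilon'\langle|V^i|,|V'^j|\rangle.$$
Then $\mathbb EX_{1,1}\le C\epsilon'$ and $|X_{1,1}|\le(\mathcal I_q+1)Y$. For both $V$ and $-V$, the exponent in Lemma 2 is at most $m^{-2}\sum_{i,j}X_{i,j}$.

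Following Hoeffding [19], write this quantity as the average over $l\in\mathbb Z/m\mathbb Z$ of $m^{-1}\sum_iX_{i,i+l}$. Each of these sums has independent terms. By Jensen's inequality, for large $m$,
$$1+4\,d_{\rm TV}(w\pm V,w)^2\le\big(\mathbb Ee^{X_{1,1}/m}\big)^m\le\Big(1+\frac{C\epsilon'}m+\frac C{m^2}\Big)^m\le e^{C\epsilon'+C/m}.$$
Choose $\epsilon'$ small and then $m$ large, so that this distance is at most $\epsilon/2$. By Lemma 2, the additional shift $y\mu_du^0$ changes the distance by $o(1)$. With (8) and (9), this proves the two claims about $\mathbf e$.

Finally, every classifier errs on $x-y\mathbf e$ with probability at least $1/2-\epsilon$. By Markov's inequality, this input lies outside $\mathcal B_0(x,k)$ with probability at most $C_\epsilon k_d^*/k$. The bound on $\mathcal L_d^*(k)$ follows. ∎

**Proof of Lemma 5.**

*Step 1: grids without aliasing.* Consider the integers $n\ge0$ such that $|n(\omega-\omega')|\le\rho/2$ for all $\omega,\omega'\in\Omega$. This set contains $0$ and has bounded gaps, because rotations of a torus are uniformly recurrent. Choose $M_0=1$ and $M_j\in[2^j,C_02^j]$ with $M_j-1$ in this set, where $C_0\ge1$ is a constant. Then $|M_j(\omega-\omega')|\ge\rho/2$ for distinct $\omega,\omega'\in\Omega$.

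Put $\delta_j=\rho2^{-j}/(8C_0)$ and $\Omega_j=\{\Delta\le\delta_j\}$. We claim that
$$\text{every coset of }(2\pi/M_j)\mathbb Z\text{ in }\mathbb T\text{ has at most one point in }\Omega_j.\tag{10}$$
Suppose that two points of a coset lie within $\delta_j$ of $\omega,\omega'\in\Omega$, respectively. Then $|M_j(\omega-\omega')|\le2M_j\delta_j\le\rho/4$, so $\omega=\omega'$. The two points are then at distance at most $2\delta_j<2\pi/M_j$, so they coincide.

*Step 2: short filters.* Define $K_0$ by $K_0\delta_1^a=12B\,2^a$, and put
$$\lambda_j=\exp(-K_02^{aj}),\qquad\epsilon_j=\lambda_{j+1}/(3^jM_j).$$
We construct real filters $\phi_j$, supported in $|n|\le C2^{(1+a)j}$, such that
$$0\le\hat\phi_j\le1,\qquad\hat\phi_j(0)=0,\qquad\hat\phi_j\ge1-\epsilon_j\text{ on }\Omega_{j+1},\qquad\hat\phi_j\le\epsilon_j\text{ off }\Omega_j .$$

Let $F_j$ be the Fejér mean of order $\lceil C2^j\rceil$ of the indicator of $\{\Delta\le3\delta_j/4\}$. For large $C$, it is at least $19/20$ on $\Omega_{j+1}$ and at most $1/20$ off $\Omega_j$. Hence $P_j=(F_j-F_j(0))^2$ is even, takes values in $[0,1]$ and vanishes at $0$. It is at least $3/4$ on $\Omega_{j+1}$ and at most $1/4$ off $\Omega_j$.

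With $N=\lceil8\log(1/\epsilon_j)\rceil=O(2^{aj})$, set
$$\hat\phi_j(\omega)=\mathbb P\big(\operatorname{Bin}(N,P_j(\omega))>N/2\big).$$
This is a polynomial of degree at most $N$ in $P_j$, and Hoeffding's inequality gives the required bounds.

*Step 3: successive corrections.* For a given $s$, define
$$r_0=\mathbb 1_{\{s\}},\qquad v_j=M_j\,\mathbb 1_{M_j\mathbb Z}\cdot(\phi_j*r_j),\qquad r_{j+1}=r_j-v_j .$$
For a suitable $C_2$, each $v_j$ is supported on $M_j\mathbb Z\cap[s-L_j,s+L_j]$. Its transform is
$$\hat v_j(\omega)=\sum_{l=0}^{M_j-1}(\hat\phi_j\hat r_j)(\omega+2\pi l/M_j).$$

Assume inductively that $\|\hat r_j\|_\infty\le3^j$. By (10), all but at most one of these terms are bounded by $3^j\epsilon_j$. Therefore
$$\|\hat v_j\|_\infty\le\sup_{\Omega_j}|\hat r_j|+\lambda_{j+1},$$
which gives $\|\hat r_{j+1}\|_\infty\le3^{j+1}$.

For $\omega\in\Omega_{j+1}$, the exceptional term is $l=0$, and it cancels $\hat r_j(\omega)$ up to an error $3^j\epsilon_j$. So $|\hat r_{j+1}|\le M_j3^j\epsilon_j=\lambda_{j+1}$ on $\Omega_{j+1}$. We have shown that
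$$\sup_{\Omega_j}|\hat r_j|\le\lambda_j,\qquad\|v_j\|_\infty\le\|\hat v_j\|_\infty\le2\lambda_j\qquad(j\ge1).\tag{11}$$

Since $\sum_jL_j\lambda_j<\infty$, the sequence $r_j$ converges in $\ell^1$. Call its limit $g_s$. Part 1 holds by construction. The first bound in part 2 follows from (11) and the identity $2^{aj}=(L_j/C_2)^\gamma$.

The map $r_0\mapsto r_j$ is a banded linear operator that does not depend on $s$. It fixes constant sequences, because $\hat\phi_i(0)=0$ for all $i$. Thus the sum of $r_j(n)$ over all starting points $s$ equals $1$. Replacing $r_j$ by $g_s$ changes this sum by at most $\sum_{i\ge j}2(2L_i+1)\lambda_i$, which tends to $0$. This proves part 3.

*Step 4: division by $H$.* Let $F(\omega)=e^{\mathrm is\omega}\hat g_s(\omega)$. By the decay of $g_s$, the $C^3$ norm of $F$ is bounded uniformly in $s$. By (11), $|F|\le C\lambda_j$ on $\Omega_j$. If $\delta_{j+1}<\Delta\le\delta_j$, then $2^j>\delta_1/\Delta$. So the choice of $K_0$ gives, near $\Omega$,
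$$|F|\le C\exp\big(-12B(\Delta/2)^{-a}\big).$$

Take $\omega$ with $\Delta(\omega)>0$ small, and put $t=\exp(-4B\Delta(\omega)^{-a})\le\Delta(\omega)$. Then $|F|\le Ct^3$ on $[\omega-t,\omega+t]$. Taylor's formula at $\omega\pm t$ gives $|F'(\omega)|+|F''(\omega)|\le Ct$.

Since $H\in C^2$, Assumption 2 shows that $F/H$ and its first two derivatives at $\omega$ are
$$O\big(t\,|H(\omega)|^{-3}\big)=O\big(\exp(-B\Delta(\omega)^{-a})\big).$$
Hence $F/H$, extended by zero on $\Omega$, is a $C^2$ function with norm bounded uniformly in $s$. Define $u_s$ by $\hat u_s=\hat g_s/H$. Two integrations by parts give the second bound in part 2. ∎

**Proof of Lemma 6.** Let $\sigma=|\gamma-1/2|$, and define
$$\alpha_\ell=\begin{cases}2^{\sigma\ell},&\gamma<1/2,\\ D,&\gamma=1/2,\\2^{\sigma(D-\ell)},&\gamma>1/2,\end{cases}\qquad p_\ell=\min\{1,\ (m\alpha_\ell2^{\ell-D})^{1/2}\}.$$
Then $p_0\le\dots\le p_D=1$.

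We use fractal percolation with these probabilities. Start by retaining $Q$. For $\ell=D-1,\dots,0$, retain each half of each retained block of length $2^{\ell+1}$ independently with probability $p_\ell/p_{\ell+1}$. Let $A$ be the set of retained points, so that $p=p_0$.

*Part 1.* We have $\mathbb EN_\ell\le2^{D-\ell}p_\ell$, and hence
$$\sum_\ell2^{\gamma\ell}\,\mathbb EN_\ell\le\sqrt m\,2^{D/2}\sum_{\ell=0}^D\sqrt{\alpha_\ell}\,2^{(\gamma-1/2)\ell}.$$
In the three cases, the last sum is $O(1)$, $O(D^{3/2})$ and $O(2^{\sigma D})$, respectively. This proves part 1.

*Part 2.* Run two independent copies of the construction. The expected number of blocks of length $2^\ell$ retained in both is
$$n_\ell=2^{D-\ell}p_\ell^2=\min\{2^{D-\ell},m\alpha_\ell\}\ge1.$$
In all three cases $\sum_\ell1/n_\ell\le C_3$, where $C_3\ge1$ depends only on $a$.

Let $X_\ell$ be the number of such blocks divided by $n_\ell$. Then $X_D=1$ and $X_0=2^{-D}\langle\nu,\nu'\rangle$. Given the coarser levels, $n_\ell X_\ell$ is binomial with mean $n_\ell X_{\ell+1}$. For $0\le\theta\le1$, it follows that
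$$\mathbb Ee^{\theta X_\ell}\le\mathbb E\exp\big(n_\ell(e^{\theta/n_\ell}-1)X_{\ell+1}\big)\le\mathbb E\exp\big((\theta+\theta^2/n_\ell)X_{\ell+1}\big).$$
Put $\theta_0=1/(4C_3)$ and $\theta_{\ell+1}=\theta_\ell+\theta_\ell^2/n_\ell$. By induction, $\theta_\ell\le\theta_0+4\theta_0^2C_3=2\theta_0$. Therefore $\mathbb Ee^{\theta_0X_0}\le e^{2\theta_0}\le2$, which is the case $n=0$.

For general $n$, let $\nu''$ be the shift of $\nu'$ by $n$. For every integer $r\ge1$, the Cauchy–Schwarz inequality gives
$$\mathbb E\langle\nu,\nu''\rangle^r=\big\langle\mathbb E\nu^{\otimes r},\mathbb E(\nu'')^{\otimes r}\big\rangle\le\|\mathbb E\nu^{\otimes r}\|_2^2=\mathbb E\langle\nu,\nu'\rangle^r .$$
Summing the exponential series completes the proof. ∎

## Appendix D: Proof of Theorem 1

For part 1, apply case 1 of Theorem 3 if $a\le1$, and case 2 if $a>1$. Since $\mathcal L_d^*(k_d)\ge\mathcal L_d^*(0)$, Theorem 2 shows that both quantities tend to $\bar\Phi(c\sqrt{\mathcal I_q})$.

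For part 2, Theorem 4 gives $\liminf_d\mathcal L_d^*(k_d)\ge1/2-\epsilon$ for every $\epsilon>0$, while $\mathcal L^*_d(k_d)\le1/2$ always holds. ∎

## Appendix E: Proof of Theorem 5

1. Positivity, smoothness and the moment condition are immediate. The ratio $q'(z+t)^2/q(z)$ is a constant multiple of $P'(z+t)^2e^{2P(z+t)-P(z)}$. Uniformly in $|t|\le1$, the exponent equals $P(z)+O(1+|z|^{\deg P-1})$. The supremum over such $t$ is therefore integrable in $z$.

2. The function $H$ is real-analytic and $H(0)=1$, so it has finitely many zeros, each of finite order. Let $\Omega$ consist of these zeros and $\pi$. It is symmetric because $h$ is real. For some $r$ we have $|H|\ge\Delta^r/C$, which is at least $\exp(-B\Delta^{-a})$ when $B$ is large.

3. With $H(\pi)=0$, the function is real, even and infinitely differentiable on $\mathbb T$, and $H(0)=1$. Its Fourier coefficients are therefore real and decay faster than any power. For $|t|\le\pi$, we have $|t|/\pi\le|\cos((\pi+t)/2)|\le|t|/2$. This gives Assumptions 2 and 3 with $\Omega=\{\pi\}$, $B=\pi^a$ and $b=1$. ∎
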